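# SOLVING *H*-HORIZON MARKOV DECISION PROBLEMS WITH A FIXED NUMBER OF STATES IN TIME POLYNOMIAL IN LOG(*H*) AND LOG(1/ε)

Claude

*Autonomous unpublished manuscript*

For each fixed number of states, we show that an ε-optimal policy of an $H$-horizon, stationary Markov decision problem can be computed in time polynomial in the size of the data, $\log(H)$ and $\log(1/\varepsilon)$. The discount factor may be any rational number in $(0,1]$, and no stability, properness or aperiodicity assumption is made. The reason is structural: some ε-optimal policy is made of polylogarithmically many periodic pieces, uniformly in the transition probabilities and the discount factor. Under the exponential time hypothesis, the degree of the polynomial must grow with the number of states.

computational complexity * dynamic programming * Markov decision process * turnpike theorem

## 1. Introduction

A horizon $H$ is written with $\log(H)$ bits, but dynamic programming takes $H$ steps. Whether this can be avoided for stationary problems is a question that goes back to Papadimitriou and Tsitsiklis [10]. Tseng [15] gave ε-approximation algorithms whose time is logarithmic in both $H$ and $1/\varepsilon$. His bounds also contain the factor $1/(1-\alpha)$, where $\alpha$ is the discount factor. For undiscounted problems, where he assumes all stationary policies proper, they contain a negative power of the least positive transition probability. Either factor can be exponential in the input size, even with two states. We remove both factors, and the properness assumption, whenever the number of states is fixed.

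The problem has states $1,\dots,n$, each with at most $m$ controls. Control $k$ in state $i$ costs $g_i^k$ and leads to state $j$ with probability $p_{ij}^k$. The terminal cost vector is $c$, and $\alpha\in(0,1]$. Define $T:\mathbb R^n\to\mathbb R^n$ by

$$T_i(x)=\min_k T_i^k(x),\qquad T_i^k(x)=g_i^k+\alpha\sum_j p_{ij}^kx_j .$$

The optimal cost vector is $T^H(c)$.

A *rule* $\mu$ selects one control in each state and so defines an affine map $T^\mu$. For a *word* $w=(\mu_0,\dots,\mu_{h-1})$, put $T^w=T^{\mu_{h-1}}\circ\cdots\circ T^{\mu_0}$ and let $P^w$ be its linear part, a substochastic matrix. Time counts the stages remaining, so a policy is a word $w$ of length $H$ and its cost vector is $T^w(c)$. The maps $T^h$ and $T^w$ are monotone and nonexpansive in the $L_\infty$-norm $\|\cdot\|$, and $T^h\le T^w$ when $w$ has length $h$.

Our only assumption concerns the encoding.

**Assumption A.** The numbers $\alpha$, $p_{ij}^k$, $g_i^k$, $c_i$ are integer multiples of $1/\delta$ of modulus at most $\delta$, where $\delta\ge2$ is an integer.

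For $0<\varepsilon\le1$, with logarithms in base 2, set

$$R=m+\lceil\log(\delta H/\varepsilon)\rceil .$$

Our main result, Proposition 2, is the following.

*For each $n$ there are constants $q$ and $C$ such that an ε-optimal policy, and $T^H(c)$ to within ε, can be computed in $O(R^C)$ bit operations. Apart from fewer than $q$ stages, the policy consists of $O(R^C)$ intervals, on each of which it has period $q$.*

To our knowledge, no polynomial bound was previously known for general fixed $n$. Exact optimization with $n$ part of the input is EXPTIME-complete [2]. Accelerated value iteration [13] and discretization methods for continuous time [6] take time polynomial in the horizon itself. Turnpike theorems [12,15] and asymptotic periodicity [11] apply only after a transient, which can be exponentially long. Sussmann's bounds on the switchings of piecewise analytic systems [14] depend on the system and on the time interval. Varonka and Watanabe [16] study Bellman operators in dimension two, but their question is the decidability of exact reachability. Periodic optimal policies appear in [15, Appendix C], and their period can grow rapidly with $n$ [4].

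Between changes of policy one can advance by repeated squaring, so the task is to bound the number of changes. The difficulty is that they may be caused by a small oscillation riding on an exponentially larger drift, at many time scales at once. Given too many changes, we construct affine subspaces of decreasing dimension near which the cost vectors oscillate. When the dimension can no longer be lowered, the motion along the subspace has almost no influence on the motion across it. The latter is then almost periodic, and we show that this is impossible.

Throughout, constants in $O(\cdot)$ depend only on $n$. Vector inequalities are componentwise, and $O(\rho)$ in such an inequality denotes a vector of that norm. The linear part of an affine function $f$ is $f^\circ$, and $\|f^\circ\|$ is its operator norm. Distances are in $\|\cdot\|$. For a subspace $U$ we write $|e|_U=\operatorname{dist}(e,U)$.

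Section 2 contains three lemmas on affine and periodic orbits. Section 3 bounds the number of significant changes along a general orbit. Section 4 gives the algorithm, and Section 5 discusses extensions and limitations.

## 2. Affine and periodic orbits

If an affine map moves a direction $u$, then some function from a short list both detects $u$ and changes by a definite fraction of its own size.

**Lemma 1.** *There is a constant $C_1\ge1$ with the following property. Let $B(x)=Px+b$ with $\|P\|\le1$, let $0<\beta\le1/2$, and put $\gamma=\beta^{C_1}$. There is a set $\mathcal F(B,\beta)$ of $O(1)$ affine functions $f$ with $\|f^\circ\|\le1$ such that, for every $x$ and every unit vector $u$ with $\|Pu-u\|\ge\beta$, some $f$ in the set satisfies*

$$|f^\circ(u)|\ge\gamma,\qquad |f(B(x))-f(x)|\ge\gamma|f(x)| .$$

**Proof.** Put $X=P-\mathrm{id}$ and $a_j=\|X^ju\|$. The identity $P^ku-u=kXu+\sum_{i<k}(P^i-\mathrm{id})Xu$ gives $ka_1\le2a_0+k(k-1)a_2/2$. Taking $k=\lceil4a_0/a_1\rceil$ yields the Landau–Kolmogorov inequality $a_1^2\le4a_0a_2$. Likewise $a_j^2\le4a_{j-1}a_{j+1}$ for each $j\ge1$. Hence

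$$a_j\ge\beta_1:=(\beta/2^n)^{n+1},\qquad j\le n+1 .$$

Let $\lambda=\beta_1/(4n3^n)$. Factor the characteristic polynomial of $X$ into real monic polynomials $\chi_1\chi_2$, where $\chi_1$ has the roots of modulus less than $\lambda$. Put $W=\chi_1(X)$. Then $\|W\|\le3^n$ and $\|W-X^{\deg\chi_1}\|\le n3^n\lambda$, so $\|WXu\|\ge\beta_1/2$.

Write $\chi_2(z)=\chi_2(0)+z\psi(z)$. We have $\chi_2(X)W=0$, $|\chi_2(0)|\ge\lambda^n$ and $\|\psi(X)\|\le4^n$. Therefore $\|WXe\|\ge(\lambda/4)^n\|We\|$ for every $e$. The affine map $\phi(x)=W(B(x)-x)$ thus satisfies

$$\|\phi^\circ(u)\|\ge\beta_1/2,\qquad \|\phi(B(x))-\phi(x)\|\ge(\lambda/4)^n\|\phi(x)\| .$$

Let coordinates $i$ and $j$ attain the two norms on the left. One of $\phi_i$, $\phi_j$, $\phi_i+\phi_j$ attains at least half of both. Take for $\mathcal F(B,\beta)$ all functions of these forms, divided by $4\cdot3^n$. □

Periods of nonexpansive maps in a polyhedral norm are bounded in terms of the number of facets [3,9]. We need a version that tolerates errors. Its proof adapts the coding by extreme pairs of Lemmens and Scheutzow [9].

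**Lemma 2.** *There is an integer $Q=Q(n)\ge2$ such that for every $\theta_1>0$ there is $\theta_2>0$ with the following property. Let $U$ be any subspace, let $p\ge1$, and let $\varphi:\mathbb Z_p\to\mathbb R^n$ have diameter $d$ in $|\cdot|_U$. If*

$$|\varphi(i+h)-\varphi(j+h)|_U\le|\varphi(i)-\varphi(j)|_U+\theta_2d\qquad\forall i,j,h,$$

*then $|\varphi(i+Qh)-\varphi(i)|_U\le\theta_1d$ for all $i,h$.*

**Proof.** By duality, $|e|_U=\max_{f\in\Phi}f(e)$, where $\Phi$ is the vertex set of the intersection of $U^\perp$ with the unit $L_1$-ball. The relative interior of each face of that ball contains at most one such vertex, so $|\Phi|\le\bar n:=3^n$. Put

$$K_0=(\bar n+1)2^{\bar n},\quad Q=K_0!,\quad \kappa=\min\{1,\theta_1\}/(3Q),\quad \lambda_l=\kappa^{\bar n+1-l}\quad(0\le l\le\bar n+1).$$

Take $\theta_2=\lambda_0$ and write $\omega=\theta_2d$.

The function $D(g)=\max_i|\varphi(i+g)-\varphi(i)|_U$ is even, subadditive and at most $d$. Abbreviate $f(\varphi(i))$ to $f(i)$. Then $f(j)-f(i)\le D(j-i)$ for every $f\in\Phi$, and $f(j)-f(i)\ge D(j-i)-\omega$ for some $f\in\Phi$. The sets

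$$S_l(i)=\{f\in\Phi: f(i)-f(i-h)\le(1-\lambda_l)D(h)+\omega\ \ \forall h\}$$

decrease with $l$, so $S_l(i)=S_{l+1}(i)$ for some $l\le\bar n$. Color $i$ by one such pair $(l,S_l(i))$. There are at most $K_0$ colors.

Let $i$ and $j=i+g$ have the same color. Choose $h$ to maximize $D(h)-(1-\lambda_l)D(h-g)$. Comparing $h$ with $g$, and with $h+h'$, gives

$$D(h)-D(h-g)\ge D(g)-\lambda_ld,\qquad D(h+h')-D(h)\le(1-\lambda_l)D(h')\quad\forall h'.$$

Choose $f$ with $f(i+h)-f(i)\ge D(h)-\omega$. Then $f(i)-f(i-h')\le D(h+h')-D(h)+\omega$ for all $h'$. Hence $f\in S_l(i)=S_{l+1}(j)$, and

$$D(g)-\lambda_ld-\omega\le D(h)-D(h-g)-\omega\le f(j)-f(i)\le(1-\lambda_{l+1})D(g)+\omega .$$

It follows that $D(g)\le3\kappa d$.

Now let $h$ be arbitrary. Two of $0,h,\dots,K_0h$ have the same color, so $D(kh)\le3\kappa d$ for some $1\le k\le K_0$. Since $k$ divides $Q$, subadditivity gives $D(Qh)\le\theta_1d$. □

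An oscillation of period $Q$ might carry a much smaller one of period $Q^2$, and so on. The next lemma bounds the depth of such a hierarchy. Its hypothesis expresses the concavity of $T$. Pairing such inequalities with invariant distributions is a classical device [1,11].

Put $J=(n+1)^{n^2}$.

**Lemma 3.** *Let $p=Q^{J+1}$, and let $G_j$ be the subgroup of $\mathbb Z_p$ generated by $Q^j$. There is $\theta_0=\theta_0(n)>0$ for which the following objects do not exist: substochastic matrices $P_i$ $(i\in\mathbb Z_p)$ and maps $\zeta^j:G_j\to\mathbb R^n$ $(0\le j\le J)$, each of diameter 1, such that*

$$\zeta^j(i'+h)-\zeta^j(i+h)\le P_{i,h}\big(\zeta^j(i')-\zeta^j(i)\big)+\theta_0\mathbf 1 \tag{1}$$

*for all $i,i'\in G_j$ and $h=Q^j$, where $P_{i,h}=P_{i+h-1}\cdots P_i$.*

**Proof.** Translate each $\zeta^j$ to have mean zero, so that $\|\zeta^j(i)\|\le1$. By compactness it suffices to rule out $\theta_0=0$.

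In that case (1) extends to all positive multiples $h$ of $Q^j$. Exchanging $i$ and $i'$ shows that shifts do not increase distances between values of $\zeta^j$. Since the group is finite, they preserve them. By Lemma 2 with $U=\{0\}$, the map $\zeta^j$ has period $Q^{j+1}$.

Let $W^*$ be the Cesàro limit of the powers of $P_{0,p}$, and put $M(i)=W^*P_{i,p-i}$ for $0\le i\le p$. Since $M(0)=M(p)=W^*$, this defines substochastic matrices indexed by $\mathbb Z_p$, with $M(i+h)P_{i,h}=M(i)$.

Fix $j$, write $\zeta=\zeta^j$, and take indices in $G_j$. By (1), the vector $M(i)(\zeta(i+g)-\zeta(i))$ does not increase when $Q^j$ is added to $i$. It therefore equals a vector $A(g)$ independent of $i$. Averaging over $g$ shows that $M(i)\zeta(i)$ is independent of $i$. Thus

$$A(i'-i)=(M(i)-M(i'))\,\zeta(i').$$

The vector $e=\zeta(g)-\zeta(0)$ satisfies $e\le P_{0,p}e$, so $e\le W^*e=A(g)$. Also $-e\le P_{0,g}(\zeta(-g)-\zeta(0))\le P_{0,g}A(-g)$. Taking $g=i'-i$, we obtain

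$$\|\zeta^j(i')-\zeta^j(i)\|\le\|M(i')-M(i)\| . \tag{2}$$

Choose $i_j\in G_j$ with $\|\zeta^j(i_j)-\zeta^j(0)\|=1$. For $j'>j$ we have $\zeta^j(i_{j'})=\zeta^j(0)$. So by (2) the $J+1$ matrices $M(i_j)$ are at mutual distance at least 1. But if $[0,1]$ is cut into $n+1$ equal intervals, two of these matrices have all corresponding entries in the same intervals. Their distance is at most $n/(n+1)$, a contradiction. □

## 3. General orbits

Define

$$q_k=Q^{J(n+1-k)}\quad(0\le k\le n+1),\qquad q=q_0 .$$

A *path with $N$ pieces* consists of times $t_0<\dots<t_N$ in $q\mathbb Z$ with $t_N-t_0\le H$, vectors $x_t$ $(t_0\le t\le t_N)$, and rules $\mu_t$ that have period $q$ on each *piece* $[t_{i-1},t_i)$. Its *word from $s$ to $t$* is $w=(\mu_s,\dots,\mu_{t-1})$. The path is *η-accurate* if, for all $s<t$,

$$\|x_t-T^w(x_s)\|\le\eta,\qquad\|x_t-T^{t-s}(x_s)\|\le\eta . \tag{3}$$

A word is *basic* if it has length at most $q$, or if it repeats a word of length $q$ exactly $2^b$ times, where $2^b\le H$. There are at most $(q+1+\log H)m^{nq}$ basic words. A *comparison* is a coordinate of $T^{w'}-T^w$, where $w$ and $w'$ are basic words of equal length.

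A *block* is a union of consecutive pieces, endpoints included. Blocks are *disjoint* if they share no piece. A block $I$ is *σ-significant* if some comparison takes, on the points $x_t$ with $t\in I\cap q\mathbb Z$, a value $\ge0$, a value $\le0$, and a value of modulus at least $\sigma$.

**Proposition 1.** *There is a constant $C_2=C_2(n)$ with the following property. Let $K\ge\max\{2,m,\log H\}$ be an integer and let $\eta>0$. Suppose that an η-accurate path with $N$ pieces satisfies $\|x_t\|\le2^K\eta$ for all $t$, and that every block of $K$ pieces is σ-significant, where $\sigma\ge K^{C_2}\eta$. Then $N\le K^{C_2}$.*

**Proof.** Let $F$ be an affine subspace of codimension $k$, with direction space $U$. Put $r_t=\operatorname{dist}(x_t,F)$, and for a block $I$ put

$$r(I)=\max_{t\in I\cap q_k\mathbb Z}r_t,\qquad d(I)=\max_{s,t\in I\cap q_k\mathbb Z}|x_t-x_s|_U .$$

A *$(k,a)$-configuration* consists of such an $F$ and at least $N/a$ disjoint σ-significant blocks, each satisfying

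$$r(I)\le a\,(d(I)+\eta). \tag{4}$$

If $N\ge K$, there is a $(0,2K)$-configuration with $F=\mathbb R^n$. We prove the following for some $C=C(n)$:

*If there is a $(k,a)$-configuration with $a\ge K$, $N\ge a^C$ and $\sigma\ge a^C\eta$, then there is a $(k+1,a^C)$-configuration.*

As no affine subspace has codimension $n+1$, this proves the proposition with $C_2=2C^{n+1}$.

Fix a configuration. Let $\Pi$ be the Euclidean projection onto $F$, and write

$$x_t=y_t+\xi_t,\qquad y_t=\Pi(x_t),\qquad\|\xi_t\|\le nr_t .$$

We use small positive constants $\theta\le\theta_1\le1/(8n)$ that depend only on $n$. Step 6 determines $\theta_1$, and Step 5 then determines $\theta$. The implied constants in Steps 3–6 do not depend on either.

*Step 1: long blocks.* In each block $I$ of the configuration, choose a time $t_I$ attaining $r(I)$. The *type* of $I$ consists of the integer $b=\lfloor\log\max\{1,r(I)/\eta\}\rfloor$ and the cell containing $\xi_{t_I}$ in the cubic grid of mesh $\theta2^b\eta/a$. By (4) and the bound on $\|x_t\|$, we have $b=O(a)$. Hence there are $a^{O(1)}$ types.

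Group the blocks of the most frequent type consecutively, $Q+3$ at a time, and take the smallest block containing each group. Keep the half of these that have the fewest pieces. For some $A$ with $a\le A\le a^{O(1)}$, this gives at least $N/A$ disjoint *long blocks*. Each has at most $A$ pieces and contains $Q+3$ original blocks of one type. Set

$$\beta=\theta/(a^2A),\qquad\gamma=\beta^{C_1}.$$

*Step 2: lowering the dimension.* Let $\mathcal T$ consist of the following functions.

(i) The nonconstant functions $f\circ\Pi$, where $f$ is a comparison or a coordinate of $(\mathrm{id}-\Pi)\circ T^w$ with $w$ basic. Each is scaled so that its linear part has norm 1.

(ii) Those members $f$ of the sets $\mathcal F(T^w,\beta)$, with $w$ basic, for which $|f^\circ(u)|\ge\gamma$ for some unit vector $u\in U$.

There are $a^{O(1)}$ such functions. Every one has $\|f^\circ\|\le1$ and $|f^\circ(u)|\ge\gamma$ for some unit $u\in U$. For (i), this holds because $\|\Pi^\circ\|\le n\le1/\gamma$.

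For a long block $L$, put $G=L\cap q_{k+1}\mathbb Z$. Call $f\in\mathcal T$ *active* on $L$ if

$$\gamma\min_{t\in G}|f(x_t)|\le\max_{s,t\in G}|f(x_t)-f(x_s)|+\eta .$$

Suppose that every long block has an active function. Then a single $f$ is active on at least $N/a^{O(1)}$ of them. The affine subspace $F'=F\cap\{f=0\}$ has codimension $k+1$. Let $U'$ be its direction space. On a long block where $f$ is active, let $d'$ be the diameter of $\{x_t:t\in G\}$ in $|\cdot|_{U'}$.

Both $|e|_U$ and $|f^\circ(e)|$ are at most $|e|_{U'}$. So (4) and activity give, for $t\in G$,

$$r_t\le(a+1)(d'+\eta),\qquad|f(x_t)|\le d'+(d'+\eta)/\gamma .$$

Moving first to $F$ and then along $u$ shows that

$$\operatorname{dist}(x_t,F')\le r_t+(|f(x_t)|+r_t)/\gamma\le a^{O(1)}(d'+\eta).$$

These long blocks and $F'$ form the required configuration.

It remains to derive a contradiction from the existence of a long block $L$ with no active function. Fix such an $L$.

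*Step 3: motion along $F$ has little effect.* For every $f$ appearing in (i), inactivity gives

$$|f(y_t)-f(y_s)|\le\beta\min_{t'\in G}|f(y_{t'})|\qquad\forall s,t\in G. \tag{5}$$

This also holds if $f\circ\Pi$ is constant. In particular, $f(y_t)$ has constant sign on $G$ and varies by at most a factor of 2.

Apply this to the comparison $f$ that makes an original block $I\subset L$ significant. Since $\|f^\circ\|\le2$ and $f(x_t)$ takes values $\ge0$ and $\le0$, the minimum in (5) is at most $2n\,r(I)$. Hence $\sigma\le6n\,r(I)$. For $C$ large, this and (4) give

$$r(I)\ge\eta/\beta,\qquad r(I)\le2a\,d(I). \tag{6}$$

Next, if the word $w$ between two times $s<t$ of $G$ is basic, then

$$\|P^wu-u\|\le\beta\|u\|\qquad\forall u\in U. \tag{7}$$

Otherwise Lemma 1 with $x=x_s$, together with (3), would give an active function of kind (ii).

Now let $s,s+h,t,t+h\in G$. Suppose that the word $w$ from $s$ to $s+h$ and the word $w'$ from $t$ to $t+h$ are basic. Let $\rho\ge\eta/\beta$ bound the distance to $F$ at these four times. We claim that, for every $u=y_{t'}-y_{t''}$ with $t',t''\in G$,

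$$\|P^wu-P^{w'}u\|=O(\beta\rho),\qquad|P^wu|_U=O(\beta\rho). \tag{8}$$

These bounds do not involve $\|u\|$, which may be far larger than $\rho$.

By (3), each coordinate $f$ of $T^{w'}-T^w$ satisfies $f(x_s)\ge-2\eta$ and $f(x_t)\le2\eta$. Thus $f(y_s)\ge-O(\rho)$ and $f(y_t)\le O(\rho)$. The minimum in (5) is therefore $O(\rho)$, which proves the first bound. For the second, $T^w(y_s)$ is within $O(\rho)$ of $x_{s+h}$, and hence of $F$. So each coordinate of $(\mathrm{id}-\Pi)\circ T^w$ is $O(\rho)$ at $y_s$, and (5) gives $\|(\mathrm{id}-\Pi^\circ)P^wu\|=O(\beta\rho)$.

*Step 4: motion across $F$ is almost nonexpansive.* Keep the notation of (8), and put $e=x_t-x_s$. By (3),

$$P^{w'}e-2\eta\mathbf 1\le x_{t+h}-x_{s+h}\le P^we+2\eta\mathbf 1 .$$

Write $e=u+u'+e'$, where $u=y_t-y_s$, $u'\in U$ and $\|e'\|=|e|_U$. Then $\|u'\|=O(\rho)$. By (7) and (8), the vector $x_{t+h}-x_{s+h}-P^wu-u'$ lies between $P^{w'}e'$ and $P^we'$, up to $O(\beta\rho)$. Using (8) once more, we get

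$$|x_{t+h}-x_{s+h}|_U\le|x_t-x_s|_U+O(\beta\rho).$$

Now let $s,t,h$ be any multiples of $q_k$ with $[s,s+h]$ and $[t,t+h]$ in $L$. Cut the shift wherever either interval meets the end of a piece. Cut each resulting segment into lengths $2^bq$, with distinct $b$, and a remainder less than $q$. This gives $O(aA)$ steps, on each of which both words are basic. Therefore

$$|x_{t+h}-x_{s+h}|_U\le|x_t-x_s|_U+O(\theta\rho/a), \tag{9}$$

provided that $\rho\ge\eta/\beta$ bounds the distance to $F$ at the multiples of $q_k$ in both intervals.

*Step 5: a short period.* Let $s_0$ and $s_1$ be the times $t_I$ of the first and last of the $Q+3$ blocks of equal type in $L$. Then $s_1-s_0=pq_k$ with $p>Q$. Let $d$ be the diameter in $|\cdot|_U$ of the $x_t$ with $t\in[s_0,s_1]\cap q_k\mathbb Z$.

By (6), applied to an intermediate block, the integer $b$ in the common type satisfies $2^b\eta\le2ad$. Hence

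$$|x_{s_1}-x_{s_0}|_U\le2\theta d,\qquad\eta/\beta\le r_{s_0}\le4ad . \tag{10}$$

So (9) applies within $[s_0,s_1]$ with $\rho=5ad$, and its error is $O(\theta d)$.

Put $\varphi(i)=x_{s_0+iq_k}$ for $0\le i<p$, and regard $\varphi$ as a map on $\mathbb Z_p$. Its diameter lies between $(1-2\theta)d$ and $d$. A cyclic shift of a pair of indices consists of at most three ordinary shifts and two replacements of $s_1$ by $s_0$. By (9) and (10), it increases their distance by $O(\theta d)$. Choose $\theta$ so small that Lemma 2 applies with our $\theta_1$. Then

$$|x_{s_0+Qq_k}-x_{s_0}|_U\le\theta_1d, \tag{11}$$

and every $\varphi(i)$ is within $\theta_1d$ of one of $\varphi(0),\dots,\varphi(Q-1)$. These $Q$ points therefore have diameter at least $d/2$ in $|\cdot|_U$.

*Step 6: the short period is impossible.* Fix $j\in\{0,\dots,J\}$ and put $h=Q^jq_{k+1}$, which divides $q_k$. Let $t$ and $t'$ range over the $O(1)$ times

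$$s_0,\ s_0+h,\ \dots,\ s_0+Qq_k-h .$$

Let $d_j\ge d/2$ be the diameter of the corresponding $x_t$ in $|\cdot|_U$. By (10) and (11), $\rho=10ad_j$ is at least $\eta/\beta$ and bounds $r_t$ and $r_{t+h}$. Put $\omega=\theta_1d_j$. Then $\eta\le\beta\rho=O(\omega)$.

The word $w(t)$ from $t$ to $t+h$ is basic, since $h\le q$. Write $B_t=T^{w(t)}$ and $\tilde P_t=P^{w(t)}$. We freeze the motion along $F$ by setting

$$\Delta_t=B_t(y_{s_0}+\xi_t)-(y_{s_0}+\xi_t).$$

With $u_t=y_t-y_{s_0}$, we have $\Delta_t=x_{t+h}-x_t+u_t-\tilde P_tu_t+O(\eta)$. So (8) gives

$$|\Delta_t-(\xi_{t+h}-\xi_t)|_U=O(\omega). \tag{12}$$

By (3), $B_{t'}(x_{t'})\le B_t(x_{t'})+2\eta\mathbf 1$. By (8), replacing $x_{t'}$ with $x_{t'}-u_{t'}$ costs only $O(\omega)$ in this inequality. Hence

$$\Delta_{t'}-\Delta_t\le(\tilde P_t-\mathrm{id})(\xi_{t'}-\xi_t)+O(\omega). \tag{13}$$

Exchanging $t$ and $t'$ shows that $\|\Delta_{t'}-\Delta_t\|=O(\rho)$.

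Let $\bar\Delta$ be the mean of the $\Delta_t$. Summing (12) and using (11) gives $|\bar\Delta|_U=O(\omega)$. Define

$$\zeta_{s_0}=\xi_{s_0},\qquad\zeta_{t+h}=\zeta_t+\Delta_t-\bar\Delta .$$

This sequence returns exactly to its initial value at time $s_0+Qq_k$. It satisfies $\|\zeta_t-\xi_t\|=O(\rho)$ and $|\zeta_t-\xi_t|_U=O(\omega)$. By (7), it follows that $\|(\tilde P_{t'}-\mathrm{id})(\zeta_t-\xi_t)\|=O(\omega)$. Thus (13) becomes

$$\zeta_{t'+h}-\zeta_{t+h}\le\tilde P_t(\zeta_{t'}-\zeta_t)+O(\theta_1d_j).$$

The diameter of $\zeta$ is at least $(1-O(\theta_1))d_j$.

Identify the time $s_0+iq_{k+1}$ with $i$ modulo $Q^{J+1}$. Let $P_i$ be the matrix of the word of length $q_{k+1}$ starting there; these matrices do not depend on $j$. Dividing $\zeta$ by its diameter gives, for every $j$, a map $\zeta^j$ satisfying (1) with error $O(\theta_1)$. For $\theta_1$ small enough, this contradicts Lemma 3. □

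## 4. Finite horizon, arbitrary discount factor

To use Proposition 1, an algorithm must change its policy only for reasons much larger than its own errors. We arrange this by choosing the tolerance anew for each piece, from a list of $n+2$ values.

After $H\bmod q$ ordinary dynamic programming steps, we may assume that $q$ divides $H$. The starting vector, still called $c$, has $O(R)$ bits.

For a word $w=(\mu_0,\dots,\mu_{q-1})$, let $y^h$ be the image of $y$ under its first $h$ rules. The *slacks* of $w$ are the affine functions

$$\ell(y)=T_i^k(y^h)-T_i^{\mu_h}(y^h),$$

for $0\le h<q$, all states $i$ and all controls $k$ of $i$. Each slack is a comparison. If all slacks are at least $-\nu$ at $y$, then each step of $w$ from $y$ is within $\nu$ of a step of $T$. We call $w$ *greedy* at $x$ if all its slacks are nonnegative at $x$. Such a word is found by $q$ dynamic programming steps.

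Given $x$ and $B=T^w$, define the *amplitude* of a slack by

$$\operatorname{amp}(\ell)=\max_{0\le j\le n}|\ell(B^j(x))| .$$

Choose an integer $C_3=C_3(n)$ so large that $\Gamma=2^{C_3R}$ has the following properties.

(a) $|\ell(B^j(x))|\le\Gamma\operatorname{amp}(\ell)$ for $j\le H$ (see Appendix A).

(b) A slack in the span of other slacks is a combination of them whose coefficients have absolute sum at most $\Gamma$. This follows from Cramer's rule, because $\delta^{2q}\ell$ has integer coefficients of size $2^{O(R)}$.

(c) $\Gamma\ge48nq\,2^R$.

Put $\nu_b=\Gamma^{4(b-n-2)}$ for $0\le b\le n+2$.

**Piecewise Periodic DP Algorithm**

*Phase 0.* Set $t=0$ and $x=c$.

*Phase 1.* If $t=H$, stop. Otherwise find a word $w$ that is greedy at $x$, and let $B=T^w$. Choose a *level* $b\le n+1$ such that no slack has amplitude in $(\nu_b/\Gamma,\ \Gamma^2\nu_b]$.

*Phase 2.* By Appendix A, compute a piecewise polynomial $z$ with $\|z(j)-B^j(x)\|\le\nu_0/2$ for $0\le j\le H$. Find the least $j^*\ge1$ such that either $t+j^*q=H$ or $\ell(z(j^*))<-4\nu_b$ for some slack $\ell$.

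*Phase 3.* Output the piece consisting of $j^*$ copies of $w$. Replace $x$ by $z(j^*)$ with its coordinates rounded to the nearest multiples of $\nu_0$. Add $j^*q$ to $t$ and return to Phase 1.

**Proposition 2.** *Fix $n$. Under Assumption A alone, the following hold.*

(a) *The algorithm outputs $O(R^C)$ pieces in $O(R^C)$ bit operations, where $C$ depends only on $n$.*

(b) *Both its final vector and the cost vector of its policy are within ε of $T^H(c)$.*

(c) *If ε is less than every positive number among $T_i^k(T^t(c))-T_i(T^t(c))$, $0\le t<H$, then its policy is exactly optimal.*

**Proof.** We first check that a level exists. Let $V_b$ be the span of the slacks of amplitude at most $\nu_b/\Gamma^2$. The spaces $V_0\subset\dots\subset V_{n+2}$ have dimension at most $n+1$, so $V_b=V_{b+1}$ for some $b\le n+1$. Every slack of amplitude at most $\Gamma^2\nu_b=\nu_{b+1}/\Gamma^2$ then lies in $V_b$. By property (b) of $\Gamma$, its amplitude is at most $\nu_b/\Gamma$.

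Define $x_t$ to be the algorithm's vector at the ends of pieces. Inside a piece, define it by exact application of the rules. For $0\le j<j^*$, all slacks are at least $-5\nu_b$ at $B^j(x)$. So on a piece of level $b$,

$$\|x_{t+1}-T^{\mu_t}(x_t)\|\le\nu_0,\qquad\|T^{\mu_t}(x_t)-T(x_t)\|\le5\nu_b . \tag{14}$$

By nonexpansiveness, $\|x_t-T^t(c)\|\le6H\nu_{n+1}$ for all $t$, and the cost vector of the policy is within $H\nu_0$ of $x_H$. Moreover,

$$\|T^{\mu_t}(T^t(c))-T^{t+1}(c)\|\le17H\nu_{n+1}\le\varepsilon .$$

This proves (b) and (c).

For (a), each pass takes polynomial time by Appendix A, so it suffices to count pieces. Let $N_b$ be the greatest number of consecutive pieces with levels at most $b$, and put $N_{-1}=0$. By (14), such a run is an η-accurate path with $\eta=6H\nu_b$, and $\|x_t\|\le2^{O(R)}\eta$. Put

$$\sigma=\Gamma^2\nu_b/(8nq)\ge2^R\eta .$$

We claim that a block of $n+1$ pieces of the run is σ-significant if its first piece has level $b$. Let that piece start at time $s$ and use $B=T^w$. It is not the last piece, so it was ended by a slack $\ell$ with $\ell(B^{j^*}(x_s))<-3\nu_b$. This slack is nonnegative at $x_s$ and negative at the rounded endpoint. By property (a) of $\Gamma$, its amplitude exceeds $\nu_b/\Gamma$. By the choice of level, it exceeds $\Gamma^2\nu_b=8nq\sigma$.

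If some slack of $w$ is at most $-\sigma$ at a point $x_{s+jq}$ with $j\le n$, that slack proves the claim. Otherwise, following $w$ from any of these points loses at most σ per step. With (14), this gives

$$\|B^j(x_s)-x_{s+jq}\|\le nq(\sigma+6\nu_b)\le2nq\sigma,\qquad j\le n .$$

Then $|\ell(x_{s+jq})|>4nq\sigma$ for some $j\le n$, and $\ell$ proves the claim.

Any $N_{b-1}+1$ consecutive pieces of the run include one of level $b$. So every block of $N_{b-1}+n+1$ pieces is σ-significant. Proposition 1, with $K=N_{b-1}+O(R)$, gives $N_b\le K^{C_2}$ provided that $K^{C_2}\le2^R$.

There are only $n+2$ levels. By induction on $b$, once $R$ exceeds a constant depending on $n$, the proviso holds at every level and $N_{n+1}=R^{O(1)}$. For smaller $R$, the number of pieces is at most $H\le2^R=O(1)$. □

Part (c) is the counterpart of the stability assumption in [15]. It permits exact ties and needs only an exponentially small lower bound on the nonzero gaps.

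## 5. Conclusion and extensions

With a fixed number of states, any prescribed number of bits of the optimal finite horizon cost can be computed in time polynomial in that number and the input size, together with a policy of the same accuracy.

The bound on the number of pieces does not depend on the encoding. Suppose the data are real, with costs in $[-1,1]$. Perturbing the data by $\kappa$ changes the cost of every policy by $O(H^2\kappa)$, so we may round them to $O(1+\log(H/\varepsilon))$ bits. Hence every such problem has an ε-optimal policy with

$$O\big((m+\log(H/\varepsilon))^C\big)$$

pieces of period $q$. This is a turnpike theorem that covers the whole transient and is uniform in the probabilities and the discount factor.

The result also applies to continuous time. Consider $\dot v=\Psi(v)$, $v(0)=c$, on $[0,\tau]$, where

$$\Psi_i(v)=\min_k\Big\{g_i^k+\sum_j\lambda_{ij}^k(v_j-v_i)\Big\}$$

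and the total rates are at most $\Lambda$. Euler's method with $H\ge\Lambda\tau$ steps is a problem of our form. Since $\Psi$ is $2\Lambda$-Lipschitz and the flow and the Euler step are nonexpansive, the discretization error is $O(\Lambda\tau^2\|\Psi(c)\|/H)$. Taking $H$ exponentially large, we obtain $v(\tau)$ in time polynomial in the input size and $\log(1/\varepsilon)$, for each fixed $n$.

The constants $q$ and $C$ given by our proof are enormous, and we make no claim of practicality. Some growth is unavoidable: Appendix B shows that, under the exponential time hypothesis, every algorithm needs an exponent $\Omega(n)$. We do not know whether $O(n)$ can be attained.

## Appendix A

Let $B(x)=Px+b$ with $P$ substochastic.

*Growth.* For affine $\ell$, the sequence $\ell(B^j(x))$ satisfies a linear recurrence of order $n+1$ whose roots lie in the closed unit disc. Interpolate $z^j$ at these roots in Newton's form. The divided difference of order $i$ has modulus at most $\binom ji$, so

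$$|\ell(B^j(x))|\le\sum_{i\le n}\binom ji2^i\operatorname{amp}(\ell)\le(n+1)(2H)^n\operatorname{amp}(\ell),\qquad j\le H .$$

*Polynomial approximation.* We partition $\{0,\dots,H\}$ into polynomially many arithmetic progressions and approximate $B^j(x)$ on each by a polynomial, to a given accuracy $\nu$.

We use the theorem of Dmitriev and Dynkin [5] (see also [8]): every eigenvalue $z$ of a stochastic matrix of order $n'\ge3$ satisfies

$$|\operatorname{Im}z|\tan(\pi/n')\le1-\operatorname{Re}z .$$

After adding absorbing states, it applies to every power of $P$ with $n'=n+2$.

If $z\ne0$ is an eigenvalue of $P$, the pigeonhole principle gives $1\le k\le2n'$ with $|\arg z^k|\le\pi/n'$. Then $z^k$ lies in the quadrilateral with vertices $0$, $1$ and $\cos(\pi/n')e^{\pm i\pi/n'}$. For a suitable $C_4=C_4(n)\ge1$, this quadrilateral lies in

$$\Omega=\{z:|1-z|\le C_4(1-|z|)\},$$

a convex set that is closed under taking powers. By treating each residue of $j$ modulo $(2n')!$ separately, we may assume that the spectrum of $P$ lies in $\Omega$.

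Newton interpolation at the eigenvalues gives $\|f(P)\|=O(\max_{i<n}\max_\Omega|f^{(i)}|)$ for every polynomial $f$. On $\Omega$ we have $|z|^a|1-z|^{a'}\le(C_4a'/a)^{a'}$ for $a,a'>0$. Hence, for $j\ge2n$ and $d>n$,

$$\|P^j(P-\mathrm{id})^d\|=O\big((j+d)^n(2C_4d/j)^{d-n}\big).$$

The forward difference of order $d+1$ of $B^j(x)$ is $P^j(P-\mathrm{id})^d(B(x)-x)$, and its norm does not increase with $j$. So Newton's forward formula of degree $d$ at $j$ approximates $B^{j+i}(x)$, for $0\le i\le j/(4C_4d)$, with error

$$O\big((H+d)^{2n+1}2^{-d}\,\|B(x)-x\|\big).$$

In our application $\|B(x)-x\|/\nu=2^{O(R)}$. Thus $d=O(R)$ suffices, and $O(R^2)$ such intervals cover all $j\ge2n$. Smaller $j$ are treated individually.

The coefficients are computed by repeated squaring, rounded to polynomially many bits. The first integer in an interval at which a rational polynomial falls below a given number is found in polynomial time by real root isolation. This implements Phase 2.

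## Appendix B

The exponential time hypothesis implies that, for some $\kappa_0>0$, Subset Sum with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{\kappa_0N})$. This follows from sparsification [7] and the standard reduction from 3-SAT.

**Proposition 3.** *Under this hypothesis there is $\kappa>0$ such that, for every large $n$, no algorithm computes $T^H(c)$ to within ε for all $n$-state problems in time $O(R^{\kappa n})$.*

**Proof.** Fix $k$. Split the integers into $k$ groups, list the subset sums of each, and subtract the target from the first list. This gives integers $a_{ij}$, with $i\le k$ and $j\le M=2^{\lceil N/k\rceil}$. We must decide whether $\sum_ia_{ij_i}=0$ for some $j_1,\dots,j_k$.

Take $\alpha=1$ and $H=20k(3M)^k$. In the spirit of the offset technique in [2], a pair of states $(A,B)$ *carries* a signal $y(t)$ at scale $s>0$ if $x_A-x_B=s\,y(t)$ for $x=T^t(c)$. We use three components.

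*Clock.* Two absorbing states with costs 1 and 0 carry $y_1=Mt/H$.

*Function gate.* Let $Z$ be continuous and piecewise linear with $O(M)$ breakpoints. For large $\Lambda$, write $Z/\Lambda=\phi-\psi$ with $\phi,\psi$ concave and with slopes in $[0,1]$. Then $x_B+s\phi((x_A-x_B)/s)$ is the Bellman expression of a state with $O(M)$ controls, and likewise for $\psi$. These two states carry $Z(y)$ one step later.

*Sum gate.* Two states that move to the respective members of several pairs, with probabilities inversely proportional to the scales, carry the sum of the signals one step later.

Put $E_j=[j-\frac23,j-\frac13]$ for $1\le j\le M$. Let $Z$ map each $E_j$ linearly onto $[0,M]$, and form $y_{i+1}=Z(y_i)$ for $i<k$. Let $u_i$ be piecewise linear and equal to $a_{ij}$ within distance $\frac16$ of $E_j$. Let $\pi(y)=6\operatorname{dist}(y,\bigcup_jE_j)$. Form

$$Y=\max\Big\{0,\ 1-\Big|\sum_iu_i(y_i)\Big|-\sum_i\pi(y_i)\Big\},$$

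delaying the second sum so that both sums use the same samples of the $y_i$. As terminal costs, give the gates the values they would have with the clock held at zero.

If there is no solution, then $Y=0$ at all times. If there is one, the values of $y_1$ that put every $y_i$ in $E_{j_i}$ include an interval of length $M(3M)^{-k}$. The clock takes $20k$ steps to cross this interval, which exceeds the delay of the network. So $Y(t)=1$ for some $t<H$.

Finally, add a cost-free pair of states that move to the respective states carrying $Y$ with probability $1/H$, and otherwise stay. Let $s$ be the scale of $Y$. At time $H$, the costs of this pair differ by zero if there is no solution, and by at least $s/(3H)$ if there is one. Accuracy $\varepsilon=s/(20H)$ distinguishes the two cases.

The number of states is at most an absolute constant times $k$. For fixed $k$ we have $m=O(M)$, and all numbers have bit length polynomial in $N$, so $R=O(2^{N/k})$. Time $O(R^{\kappa n})$ with $\kappa$ small would contradict the hypothesis. Adding idle states covers every large $n$. □
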